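# Counting the Exceptions to No Free Lunch on Infinite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set-theoretic No Free Lunch theorem (NFL) of Rowe, Vose, and Wright says that all efficient search algorithms perform equally well on a set $F$ of functions exactly when $F$ is closed under permutation. We give a quantitative version for an infinite domain $\mathcal X$ and an arbitrary co-domain. Let $d(F)$ be the least number of functions whose addition or removal makes $F$ closed. Two search algorithms, efficient or not, which perform equally well on the set of all functions have at most $d(F)$ unmatched runs each on $F$. If $d(F)\le|\mathcal X|$, or if $\mathcal X$ is countable and $d(F)<2^{\aleph_0}$, then every search algorithm attains this bound against some permutation of itself. Some restriction is necessary: for countable $\mathcal X$ and at least two function values, NFL "up to countably many exceptions" is equivalent to the failure of the continuum hypothesis. We determine all regular cardinals $\lambda$ for which NFL holds up to fewer than $\lambda$ exceptions when $\mathcal X$ is countable, when $|\mathcal X|=\mu^+=2^\mu$, and, under the generalized continuum hypothesis, for every infinite $\mathcal X$.

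**Keywords**

Black Box Search, No Free Lunch, Almost Invariant Sets

## 1 Introduction

We ask how far apart two search algorithms can be on a set of functions which is not closed under permutation. NFL originated with Wolpert and Macready (1997) and was given a combinatorial form by Radcliffe and Surry (1995). For finite domains, Schumacher et al. (2001) showed that closure is necessary and sufficient for all algorithms to tie. Rowe et al. (2009) extended that equivalence to arbitrary domains for *efficient* algorithms, those which exhaust the domain in the least possible ordinal number of steps.

Other work has considered non-uniform distributions (Igel and Toussaint, 2004), restricted collections of algorithms (Whitley and Rowe, 2008), and probability and measurability on infinite domains (Auger and Teytaud, 2010; Alabert et al., 2015; Vose, 2015; Lockett and Miikkulainen, 2017). To our knowledge, the equivalence of Rowe et al. remains the strongest set-theoretic statement for infinite domains. When $F$ is not closed, it guarantees a single run of one algorithm which another algorithm fails to reproduce on $F$. It leaves open whether a set could be very far from closed while all algorithms very nearly tie on it.

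The question is related to the theory of almost invariant sets. Under the continuum hypothesis, Sierpiński (1932) constructed an uncountable set of reals, with uncountable complement, which differs from each of its translates by a countable set. Trzeciakiewicz (1932) showed that the hypothesis is needed; see also Laczkovich (1999) and Cichoń et al. (2002). We borrow both arguments, and say where. The second depends on commutativity, which the group of all permutations lacks. For that group, a set which each permutation changes by finitely many elements is known to be within finitely many elements of an invariant set. This follows from Bergman (2006) and Brailovsky et al. (1995); see Cornulier (2013) for the general theory. We know of no earlier result of this kind for uncountable thresholds.

Section 2 defines the *gap* between two algorithms, which counts unmatched runs, and the *defect* $d(F)$, which is the distance from $F$ to the closed sets. Section 3 proves the Coding, Majority, and Stability Theorems. Their idea is to let many small commutative groups of permutations vote on whether a function ought to belong to $F$, and to show that the votes agree and define a closed set near $F$.

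Section 4 contains two NFL theorems. The first says that the largest gap between any given algorithm and its permutations equals $d(F)$, provided that $d(F)\le|\mathcal X|$, or that $\mathcal X$ is countable and either $d(F)<2^{\aleph_0}$ or $F$ is Borel (for a Polish co-domain). The equation also holds, with a supremum, when $d(F)>2^{|\mathcal X|}$. Efficiency is not assumed. The second theorem concerns the statement that all gaps between efficient algorithms are below $\lambda$ exactly when $d(F)<\lambda$. The case $\lambda=1$ is the theorem of Rowe et al. For countable $\mathcal X$ and at least two function values, the statement holds at a regular cardinal $\lambda$ if and only if $\lambda\neq 2^{\aleph_0}$. For $|\mathcal X|=\mu^+=2^\mu$ there can be a second exceptional regular cardinal, which we identify. The final section draws consequences and says what remains open.

## 2 Basic Definitions and Notation

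We work in ZFC and identify an ordinal with the set of smaller ordinals. The domain $\mathcal X$ and co-domain $\mathcal Y$ are fixed, and **$\kappa=|\mathcal X|$ is infinite**. Symmetric difference is written $\triangle$, and restriction is written $\restriction$. Regular cardinals are understood to be infinite.

The group $G$ of permutations of $\mathcal X$ acts on $\mathcal Y^{\mathcal X}$ by $\sigma f=f\circ\sigma^{-1}$. The *orbit* of $f$ is $Gf$. A set of functions is *closed* if it is a union of orbits.

**Definition:** A *search algorithm* $\mathcal A$ is a deterministic rule which, given the possibly transfinite sequence of points visited and values seen, names an unvisited point as long as one remains. Iterating the rule on $f$, with unions at limit stages, produces the *trace* $\mathcal A(f)$, which lists each pair $(x,f(x))$ once. Its sequences of points and of values are $\mathcal A(f)_x$ and $\mathcal A(f)_y$. The algorithm is *efficient* if all its traces have length $\kappa$.

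Rowe et al. (2009, Section 3) prove the following.

- *Uniqueness.* The map $f\mapsto\mathcal A(f)_y$ is injective.
- *Completeness.* If $\mathcal A$ is efficient, the range of that map is $\mathcal Y^\kappa$.
- *Duality.* For each $\sigma\in G$ there is an algorithm $\sigma\mathcal A$, efficient if $\mathcal A$ is, such that $(\sigma\mathcal A)(f)_y=\mathcal A(\sigma f)_y$ for all $f$.
- If $\mathcal A(f)_y=\mathcal B(g)_y$, then $f$ and $g$ have the same orbit.

**Definition:** The *record* of $\mathcal A$ on $F\subset\mathcal Y^{\mathcal X}$ is $\mathcal A[F]=\{\mathcal A(f)_y:f\in F\}$. The *gap* between $\mathcal A$ and $\mathcal B$ on $F$ is

$$\operatorname{gap}_F(\mathcal A,\mathcal B)=\max\{\,|\mathcal A[F]\setminus\mathcal B[F]|,\ |\mathcal B[F]\setminus\mathcal A[F]|\,\}$$

Algorithms are *compatible* if they have the same record on $\mathcal Y^{\mathcal X}$.

By Uniqueness, a gap of zero means that every function of the multiset of value sequences evaluates the two algorithms alike. This is what Rowe et al. call performing equally well. Any two efficient algorithms are compatible, by Completeness. Compatibility is necessary for a tie on all closed sets, since $\mathcal Y^{\mathcal X}$ is closed.

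**Definition:** The *defect* of $F$ is $d(F)=\min\{|F\triangle C|:C\text{ is closed}\}$. For a cardinal $\lambda\ge1$, let $\mathrm{NFL}_\lambda$ be the statement that, for every $F\subset\mathcal Y^{\mathcal X}$,

$$\operatorname{gap}_F(\mathcal A,\mathcal B)<\lambda\ \text{ for all efficient }\mathcal A,\mathcal B\quad\Longleftrightarrow\quad d(F)<\lambda$$

Since unions of closed sets are closed, $d(\bigcup_i F_i)\le\sum_i d(F_i)$.

**Definition:** Given $F$, two functions are *on the same side* if both or neither belong to $F$. The set of functions whose side is changed by $\sigma$ is

$$\operatorname{Ch}(\sigma)=F\triangle\sigma^{-1}F$$

For infinite $\lambda$, the set $F$ is *$\lambda$-stable* if $|\operatorname{Ch}(\sigma)|<\lambda$ for all $\sigma\in G$.

The remaining notions are used only when $\kappa$ is regular and uncountable. A *club* is an unbounded subset of $\kappa$ containing its limit points below $\kappa$. For $h,h':\kappa\to\kappa$, write $h<^*h'$ if $h(\xi)<h'(\xi)$ for all large $\xi$. Let $\mathfrak b(\kappa)$ and $\mathfrak d(\kappa)$ be the least sizes of an unbounded and of a cofinal family in this order. They satisfy $\kappa<\mathfrak b(\kappa)\le\mathfrak d(\kappa)\le2^\kappa$ (Cummings and Shelah, 1995). Let $E_h$ be the club of nonzero limit ordinals $\delta$ such that $h(\xi)<\delta$ for all $\xi<\delta$.

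**Definition:** A *$\lambda$-scale* is a sequence $\langle h_\alpha:\alpha<\lambda\rangle$ of functions $\kappa\to\kappa$ such that each $h:\kappa\to\kappa$ satisfies $h<^*h_\alpha$ for all but fewer than $\lambda$ many $\alpha$.

For regular $\lambda$, a $\lambda$-scale exists if and only if $\mathfrak b(\kappa)=\mathfrak d(\kappa)=\lambda$. Indeed, a scale is cofinal and contains a bound for any fewer than $\lambda$ functions. Conversely, enumerate a cofinal family of size $\lambda$ and let $h_\alpha$ bound its members of index at most $\alpha$.

## 3 Preliminary Results

The first lemma gives the upper bound and reduces the lower bound to a question about permutations.

**Lemma 1.** *If $\mathcal A$ and $\mathcal B$ are compatible, then $\operatorname{gap}_F(\mathcal A,\mathcal B)\le d(F)$. Every $\mathcal A$ is compatible with each $\sigma\mathcal A$, and*

$$\operatorname{gap}_F(\mathcal A,\sigma\mathcal A)=\max\{|F\setminus\sigma F|,\ |\sigma F\setminus F|\}$$

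*In particular, for infinite $\lambda$, these gaps are all below $\lambda$ if and only if $F$ is $\lambda$-stable.*

Proof: Let $C$ be closed with $|F\triangle C|=d(F)$. Suppose $f\in F$ and $\mathcal A(f)_y\notin\mathcal B[F]$. Compatibility gives $g$ with $\mathcal B(g)_y=\mathcal A(f)_y$. Then $g\notin F$ and $g\in Gf$, so either $f\in F\setminus C$ or $g\in C\setminus F$. Hence

$$\mathcal A[F]\setminus\mathcal B[F]\ \subset\ \mathcal A[F\setminus C]\cup\mathcal B[C\setminus F]$$

and the right side has at most $d(F)$ members. The other difference is symmetric. Duality gives $(\sigma\mathcal A)[F]=\mathcal A[\sigma F]$ for every $F$, which with Uniqueness yields the remaining assertions. □

**Definition:** A function is *narrow* if it takes some value $y$ at all but fewer than $\kappa$ points. That value is unique, and the *support* $\operatorname{supp}f$ is $\{x:f(x)\ne y\}$. Other functions are *broad*. For an infinite cardinal $\nu\le\kappa$, let $\Omega_\nu$ be the closed set of narrow functions whose supports have size less than $\nu$.

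For narrow $f$, the function $\sigma f$ is determined by $f$ and $\sigma\restriction\operatorname{supp}f$, and has support $\sigma(\operatorname{supp}f)$. Note also that any injection from a subset of $\mathcal X$ of size less than $\kappa$ into $\mathcal X$ extends to a permutation moving fewer than $\kappa$ points.

**Lemma 2.** *Let $\nu\le\kappa$ and $\lambda\le\operatorname{cf}\nu$ be infinite cardinals. If $F$ is $\lambda$-stable, then $d(F\cap\Omega_\nu)<\lambda$.*

Proof: Since $F\cap\Omega_\nu$ is also $\lambda$-stable, assume $F\subset\Omega_\nu$. For $D\subset\mathcal X$, let $G_D$ be the group of permutations fixing every point of $D$.

Step 1: $F$ is $G_D$-invariant for some $D$ with $|D|<\nu$.

Suppose not. If $\nu=\kappa$, write $\mathcal X$ as a union of sets $Z_\xi$, for $\xi<\operatorname{cf}\nu$, each of size less than $\nu$. If $\nu<\kappa$, let every $Z_\xi$ be empty. We build an increasing chain of partial injections $p_\xi$, for $\xi<\operatorname{cf}\nu$, each of size less than $\nu$. Start with $p_0=\emptyset$ and take unions at limits.

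Given $p_\xi$ with domain $D$, choose $\tau\in G_D$ and $u\in\operatorname{Ch}(\tau)$, and extend $p_\xi$ to a permutation $\pi$. Since $u$ and $\tau u$ are on opposite sides, one of them is on the side opposite to $\pi\tau u$. That is, $u\in\operatorname{Ch}(\pi\tau)$ or $\tau u\in\operatorname{Ch}(\pi)$. Both $\pi\tau$ and $\pi$ extend $p_\xi$. So there are a permutation $\rho\supset p_\xi$ and a function $f_\xi\in\{u,\tau u\}$ with $f_\xi\in\operatorname{Ch}(\rho)$. The support of $f_\xi$ is not contained in $D$, for otherwise $u=\tau u$. Put

$$p_{\xi+1}=\rho\restriction(D\cup\operatorname{supp}f_\xi\cup Z_\xi\cup\rho^{-1}Z_\xi)$$

The $f_\xi$ are distinct, because the domain of $p_\xi$ contains the supports of all the earlier ones. If $\nu=\kappa$, the union of the chain is a permutation $\sigma$. If $\nu<\kappa$, the union has size at most $\nu$ and extends to a permutation $\sigma$. Every $f_\xi$ belongs to $\operatorname{Ch}(\sigma)$, so $|\operatorname{Ch}(\sigma)|\ge\operatorname{cf}\nu\ge\lambda$, a contradiction.

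Step 2: $d(F)<\lambda$.

Fix $D$ as in Step 1. Two members of one orbit in $\Omega_\nu$ whose supports avoid $D$ are related by an element of $G_D$, and so are on the same side. Let $C$ be the union of the orbits of those members of $F$ whose supports avoid $D$. A function in $\Omega_\nu$ whose support avoids $D$ then belongs to $F$ exactly when it belongs to $C$. Since $C$ is closed,

$$f\in F\triangle C\ \text{ and }\ \sigma(\operatorname{supp}f)\cap D=\emptyset\quad\Longrightarrow\quad f\in\operatorname{Ch}(\sigma)\tag{1}$$

Given $f\in F\triangle C$, choose such a $\sigma$ and let $D'=D\cup\sigma^{-1}D$. Both $F$ and $\sigma^{-1}F$ are $G_{D'}$-invariant, hence so is $\operatorname{Ch}(\sigma)$. If $\operatorname{supp}f$ had a point outside $D'$, transposing it with each point outside $D'\cup\operatorname{supp}f$ would produce $\kappa\ge\lambda$ members of $\operatorname{Ch}(\sigma)$. Thus $\operatorname{supp}f\subset D'$. The support avoids $\sigma^{-1}D$, so it lies in $D$.

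Now take one permutation $\rho$ with $\rho D\cap D=\emptyset$. By (1), $F\triangle C\subset\operatorname{Ch}(\rho)$. □

Broad functions require a different method.

**Definition:** A *block system* is a family of disjoint finite subsets of $\mathcal X$, each of prime size and each arranged in a cycle. Its *group* $K$ consists of all permutations which rotate each block by some amount and fix all other points. The system *fits* $f$ if $f$ is non-constant on $\kappa$ of its blocks.

The group $K$ is commutative. Because block sizes are prime, distinct rotations of a block act differently on any function which is non-constant there. In particular, $|Kf|=2^\kappa$ whenever the system fits $f$.

**Definition:** A set $N$ of functions is *writable* if some block system fits every member of $N$ and its group contains permutations $\tau_r$, for $r\in\{0,1\}^\kappa$, such that $r\mapsto\tau_rf$ is injective for each $f\in N$.

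**Theorem** (Coding)**.** *Let $N$ be a set of broad functions, and let $\lambda=|N|$.*

1. *If $\lambda\le\kappa$, then $N$ is writable.*
2. *If $\kappa=\aleph_0$, then $N$ is a union of two writable sets.*
3. *If $\kappa=\mu^+=2^\mu$ and there is no $\lambda$-scale, then $N$ has a writable subset of size $\lambda$.*

Proof: For the first assertion, choose disjoint pairs of points $P_{f,\xi}$, for $(f,\xi)\in N\times\kappa$, such that $f$ is non-constant on $P_{f,\xi}$. A recursion of length at most $\kappa$ does this, since fewer than $\kappa$ points have been used at any stage and a broad function is non-constant on the rest. Let $\tau_r$ swap $P_{f,\xi}$ exactly when $r(\xi)=1$.

For the second, identify $\mathcal X$ with the natural numbers. Choose intervals $J_0,J_1,\ldots$ of prime sizes, with

$$|J_n|\ge2^n,\qquad\min J_0=0,\qquad\min J_{n+1}=\max J_n$$

The intervals of even index form a block system, and so do those of odd index. Every pair $\{x,x+1\}$ lies in some $J_n$, and a broad $f$ has $f(x)\ne f(x+1)$ infinitely often. Hence one of the two systems fits $f$. In either system, let $\tau_r$ rotate $J_n$ by $\sum_{i<n}r(i)2^i$. If $r\ne r'$, these rotations differ for all large $n$. Therefore $\tau_rf\ne\tau_{r'}f$ for every $f$ which that system fits.

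For the third, identify $\mathcal X$ with $\kappa$. A *matching* will mean a family of $\mu$ disjoint pairs of points. There are $\kappa^\mu=\kappa$ matchings; list them as $M_\xi$, for $\xi<\kappa$. Say that a matching *suits* $f$ if $f$ is non-constant on each of its pairs. For $f\in N$ and $\gamma<\kappa$, some $M_\xi$ lying above $\gamma$ suits $f$. Let $h_f(\gamma)<\kappa$ exceed that $\xi$ and every point of $M_\xi$.

The functions $h_f$ do not form a $\lambda$-scale. So there are $h$ and a set $N'\subset N$ of size $\lambda$ such that each $f\in N'$ has $h_f(\gamma)\le h(\gamma)$ for unboundedly many $\gamma$. List $E_h\cup\{0\}$ in increasing order as $\langle\delta_\eta:\eta<\kappa\rangle$, and let

$$W_\eta=\{\xi<\delta_{\eta+1}:\text{all points of }M_\xi\text{ lie in }[\delta_\eta,\delta_{\eta+1})\}$$

If $\gamma\in[\delta_\eta,\delta_{\eta+1})$, then $h(\gamma)<\delta_{\eta+1}$. Hence for each $f\in N'$ there are unboundedly many $\eta$ such that some $M_\xi$ with $\xi\in W_\eta$ suits $f$.

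Since $|W_\eta|\le\mu$, a recursion of length at most $\mu$ selects disjoint pairs $P_{\eta,\xi,i}\in M_\xi$, for $(\xi,i)\in W_\eta\times\mu$. (At any stage the points already used meet fewer than $\mu$ pairs of $M_\xi$.) Taken over all $\eta$, these pairs form a block system fitting every $f\in N'$. Choose injections $e_\eta:\{0,1\}^\eta\to\{0,1\}^\mu$, and let $\tau_r$ swap $P_{\eta,\xi,i}$ exactly when $e_\eta(r\restriction\eta)(i)=1$.

Given $f\in N'$ and $r\neq r'$, take $\eta$ and $\xi\in W_\eta$ such that $r\restriction\eta\ne r'\restriction\eta$ and $M_\xi$ suits $f$. Then $\tau_rf$ and $\tau_{r'}f$ differ on some $P_{\eta,\xi,i}$. □

**Theorem** (Majority)**.** *Let $\lambda<2^\kappa$ be infinite, and let $F$ be $\lambda$-stable. There is a closed set $C$ of broad functions such that, whenever a block system with group $K$ fits $f$,*

$$|Kf\cap(F\triangle C)|<\lambda$$

Proof: Step 1: if the system fits $f$, exactly one of $Kf\cap F$ and $Kf\setminus F$ has size less than $\lambda$.

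This step is the classical commutative argument mentioned in the introduction. The two sets cannot both have size less than $\lambda$, since $|Kf|=2^\kappa$. If neither does, there is a subgroup $H\subset K$ of size $\lambda$ such that $Hf$ has $\lambda$ members on each side. The union of the sets $\operatorname{Ch}(\rho)$, for $\rho\in H$, has size at most $\lambda$. Choose $\tau\in K$ with $\tau f$ outside that union. For every $\rho\in H$, the function $\tau\rho f=\rho\tau f$ is on the same side as $\tau f$. So $\tau$ changes the side of $\lambda$ members of $Hf$, a contradiction.

Say that the system *accepts* $f$ if $|Kf\setminus F|<\lambda$, and *rejects* $f$ otherwise.

Step 2: all systems fitting $f$ give the same verdict.

A subsystem which still fits $f$ has a group $K'$ with $K'f\subset Kf$. By Step 1, it gives the same verdict as the whole system. Now consider any two systems fitting $f$. In $\kappa$ stages, choose at each stage one block from each system, such that $f$ is non-constant on the chosen blocks and all chosen blocks are disjoint. This is possible because fewer than $\kappa$ points have been used at any stage, and they meet fewer than $\kappa$ blocks of either system. The chosen blocks form a third system, which shares a fitting subsystem with each of the first two. Hence all three verdicts agree.

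Step 3: the verdict is constant on orbits.

Every broad function is fitted by some system, by the Coding Theorem. Let $C$ be the set of accepted functions. Suppose a system with group $K$ accepts $f$. Its image under $\sigma\in G$ fits $\sigma f$ and has group $\sigma K\sigma^{-1}$. Moreover,

$$(\sigma K\sigma^{-1})\sigma f\setminus F\ =\ \sigma(Kf)\setminus F\ \subset\ \sigma\big((Kf\setminus F)\cup\operatorname{Ch}(\sigma)\big)$$

The right side has size less than $\lambda$, so $\sigma f\in C$. Thus $C$ is closed.

Finally, $Kf\cap(F\triangle C)$ is $Kf\setminus F$ when $f$ is accepted, and is $Kf\cap F$ when $f$ is rejected. □

The next proof uses Theorem 1.1 of Macpherson and Neumann (1990): *$G$ is not the union of a chain of at most $\kappa$ proper subgroups.*

**Theorem** (Stability)**.** *Let $\lambda$ be an infinite cardinal satisfying one of the following conditions.*

- *(a) $\lambda\le\kappa$.*
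- *(b) $\kappa=\aleph_0$ and $\lambda<2^{\aleph_0}$.*
- *(c) $\operatorname{cf}\lambda>2^\kappa$.*
- *(d) $\kappa=\mu^+=2^\mu$, $\lambda$ is regular, $\kappa<\lambda<2^\kappa$, and there is no $\lambda$-scale.*

*Then every $\lambda$-stable set $F$ has $d(F)<\lambda$.*

Proof: Call an orbit *split* if it has members on both sides. The union of the split orbits is $\bigcup_{\sigma\in G}\operatorname{Ch}(\sigma)$, and removing it from $F$ leaves a closed set. Since $|G|=2^\kappa$, this proves case (c).

In the other cases we may assume that $\lambda$ is regular or $\operatorname{cf}\lambda>\kappa$. To see this, suppose $\lambda$ is singular with $\operatorname{cf}\lambda\le\kappa$, and let $\langle\lambda_i:i<\operatorname{cf}\lambda\rangle$ be increasing infinite cardinals cofinal in $\lambda$. Since

$$\operatorname{Ch}(\sigma\tau)\subset\operatorname{Ch}(\tau)\cup\tau^{-1}\operatorname{Ch}(\sigma),\qquad\operatorname{Ch}(\sigma^{-1})=\sigma\operatorname{Ch}(\sigma)$$

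the sets $\{\sigma:|\operatorname{Ch}(\sigma)|\le\lambda_i\}$ form a chain of subgroups with union $G$. One of them equals $G$. So $F$ is $\lambda_i^+$-stable for some $i$, and $\lambda$ may be replaced by the smaller regular cardinal $\lambda_i^+$.

It suffices to bound separately the defects of the narrow and broad parts of $F$. For the narrow part $F\cap\Omega_\kappa$ there are three cases.

Case 1: $\lambda\le\operatorname{cf}\kappa$. Apply Lemma 2 with $\nu=\kappa$.

Case 2: $\operatorname{cf}\kappa<\lambda\le\kappa$. Here $\kappa$ is singular and $\lambda$ is regular, so $\lambda<\kappa$. Thus $\Omega_\kappa$ is the union of $\operatorname{cf}\kappa$ sets $\Omega_\nu$ with $\nu$ regular and $\lambda\le\nu<\kappa$. Each $d(F\cap\Omega_\nu)$ is less than $\lambda$ by Lemma 2, and so is their sum by regularity.

Case 3: $\lambda>\kappa$. Here $\operatorname{cf}\lambda>\kappa$ and (b) or (d) holds, so $\kappa^{<\kappa}=\kappa$. There are then only $\kappa$ permutations moving fewer than $\kappa$ points, and they act transitively on each orbit of narrow functions. Their sets $\operatorname{Ch}(\sigma)$ cover all split orbits of narrow functions, and the union of those sets has size less than $\lambda$.

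For the broad part, take $C$ from the Majority Theorem. Suppose $F\triangle C$ contains $\lambda$ broad functions. By the Coding Theorem, it contains a writable set $N$ of size $\lambda$, with associated permutations $\tau_r$. For each $f\in N$, the Majority Theorem and the injectivity of $r\mapsto\tau_rf$ show that fewer than $\lambda$ many $r$ have $\tau_rf\in F\triangle C$. As $f$ ranges over $N$, at most $\lambda<2^\kappa$ values of $r$ are thereby excluded. For any other $r$, the permutation $\tau_r$ moves all of $N$ out of $F\triangle C$. Since $C$ is closed, $N\subset\operatorname{Ch}(\tau_r)$, contradicting stability. □

## 4 No Free Lunch

The upper bound of Lemma 1 can now be matched. The algorithm $\mathcal A$ below is arbitrary, and the length of its runs may depend on the function searched.

**Theorem** (Exact NFL)**.** *Let $\mathcal X$ be infinite, let $F\subset\mathcal Y^{\mathcal X}$, and let $\mathcal A$ be any search algorithm. Every $\mathcal B$ compatible with $\mathcal A$ satisfies $\operatorname{gap}_F(\mathcal A,\mathcal B)\le d(F)$. There is a permutation $\sigma$ such that*

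$$\operatorname{gap}_F(\mathcal A,\sigma\mathcal A)=d(F)$$

*in each of the following cases.*

1. *$d(F)\le|\mathcal X|$.*
2. *$\mathcal X$ is countable and $d(F)<2^{\aleph_0}$.*
3. *$\mathcal X$ is countable, $\mathcal Y$ is a Polish space, and $F$ is Borel in the product topology.*

*If $d(F)>2^{|\mathcal X|}$, then $\sup_\sigma\operatorname{gap}_F(\mathcal A,\sigma\mathcal A)=d(F)$.*

Proof: The upper bound is Lemma 1. Suppose first that $d(F)$ is finite, and let $N=F\triangle C$ have size $d(F)$, with $C$ closed. By minimality, $N$ contains no constant function. The separation lemma of Neumann (1976) says that if a group acts with all orbits infinite, then every finite set is disjoint from one of its images. Non-constant functions have infinite orbits, so $\sigma N\cap N=\emptyset$ for some $\sigma$. From $F=C\triangle N$ and $\sigma F=C\triangle\sigma N$ we obtain

$$F\setminus\sigma F=(N\setminus C)\cup\sigma(N\cap C)$$

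which has $d(F)$ members. Lemma 1 gives the required gap.

If $d(F)$ is infinite in case 1 or 2, the Stability Theorem shows that $F$ is not $d(F)$-stable, and Lemma 1 again applies. If $d(F)>2^\kappa$, condition (c) shows that some gap is at least $\lambda$, for each successor cardinal $\lambda$ with $2^\kappa<\lambda\le d(F)$. Those cardinals have supremum $d(F)$.

For case 3 we use the Vaught transform and three standard facts about Polish spaces (Kechris, 1995, Theorems 16.1, 8.41, and 13.6). For a Borel subset of a product, the points with nonmeager section form a Borel set. A Borel subset of a product is meager if and only if comeager many of its sections, in either chosen direction, are meager. An uncountable Borel set contains a Cantor set.

By case 1 we may assume $d(F)$ is uncountable. With the topology of pointwise convergence, $G$ is a Polish group acting continuously on $\mathcal Y^{\mathcal X}$. Hence the sets

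$$R=\{(\sigma,f):f\in\operatorname{Ch}(\sigma)\},\qquad N=\{f:\{\sigma:(\sigma,f)\in R\}\text{ is nonmeager}\}$$

are Borel. Let $C$ be the set of $f$ such that $\sigma f\in F$ for comeager many $\sigma$. Translations of $G$ are homeomorphisms, so $C$ is a union of orbits. Also $F\triangle C\subset N$. Thus $N$ is uncountable and contains a Cantor set $P$. The set $R\cap(G\times P)$ is nonmeager in $G\times P$, so $\operatorname{Ch}(\sigma)\cap P$ is nonmeager in $P$ for some $\sigma$. Being uncountable and Borel, $\operatorname{Ch}(\sigma)$ has size $2^{\aleph_0}\ge d(F)$. □

The next two lemmas show that the equation can fail when $\kappa<d(F)\le2^\kappa$, even if all efficient algorithms are admitted. In both, identify $\mathcal X$ with $\kappa$ and assume $\{0,1\}\subset\mathcal Y$. Let $O$ be the orbit consisting of the binary functions which take each of their two values $\kappa$ times, so that $|O|=2^\kappa$. For efficient $\mathcal A$, define

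$$\Phi_{\mathcal A}f=\mathcal A(f)_y=f\circ\mathcal A(f)_x$$

By Uniqueness and Completeness, $\Phi_{\mathcal A}$ is a bijection of $\mathcal Y^\kappa$. It permutes each orbit, since $\mathcal A(f)_x$ is a permutation of $\kappa$. Because $\mathcal A[F]=\Phi_{\mathcal A}F$, the statement $\mathrm{NFL}_\lambda$ fails for infinite $\lambda$ if some $F$ satisfies

$$d(F)=\lambda\qquad\text{and}\qquad|F\triangle\Phi_{\mathcal A}F|<\lambda\ \text{ for all efficient }\mathcal A\tag{2}$$

The first construction is that of Sierpiński (1932), applied to these bijections.

**Lemma 3.** *If $|\mathcal Y|\ge2$ and $2^{<\kappa}=\kappa$, then $\mathrm{NFL}_\lambda$ fails for $\lambda=2^\kappa$.*

Proof: On binary functions, an efficient algorithm is determined by the point it visits after each binary sequence of values of length less than $\kappa$. There are $\kappa$ such sequences, and hence at most $\lambda$ maps $\Phi_{\mathcal A}\restriction O$. List them as $\Phi_\beta$, for $\beta<\lambda$. Let $\Gamma_\alpha$ be the group generated by those with $\beta<\alpha$.

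For $\alpha<\lambda$, choose $f_\alpha\in O$ such that $\Gamma_\alpha f_\alpha$ contains no earlier $f_\beta$ or $g_\beta$. Then choose $g_\alpha\in O$ different from the earlier $g_\beta$ and outside

$$U_\alpha=\bigcup_{\beta\le\alpha}\Gamma_\beta f_\beta$$

Each choice must avoid at most $|\alpha|+\aleph_0<\lambda$ functions. The set $F=\bigcup_\alpha U_\alpha$ contains every $f_\alpha$ and no $g_\alpha$, so $d(F)=\lambda$. The map $\Phi_\beta$ permutes $\Gamma_\alpha f_\alpha$ whenever $\alpha>\beta$. Therefore $F\triangle\Phi_\beta F\subset U_\beta\cup\Phi_\beta U_\beta$, which proves (2). □

The second construction uses functions that change value so rarely that an efficient algorithm must finish each constant stretch before it starts the next.

**Lemma 4.** *Let $|\mathcal Y|\ge2$, and let $\kappa=2^{<\kappa}$ be regular and uncountable. If $\lambda$ is regular, $\kappa<\lambda<2^\kappa$, and there is a $\lambda$-scale, then $\mathrm{NFL}_\lambda$ fails.*

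Proof: Let $\langle h_\alpha:\alpha<\lambda\rangle$ be a scale. Given a club $E$, let $h(\xi)$ be its least member above $\xi$. If $h<^*h_\alpha$, every large member of $E_{h_\alpha}$ is a limit point of $E$. Thus, for every club $E$,

$$E_{h_\alpha}\setminus E\ \text{ is bounded for all but fewer than }\lambda\text{ many }\alpha\tag{3}$$

Step 1: construction of $F$.

List the binary sequences of length less than $\kappa$, without repetition, as $s_\xi$ for $\xi<\kappa$. Let $u_{\xi,i}:\kappa\to\{0,1\}$ continue $s_\xi$ with the constant value $i$.

For each $\alpha$, define a function $f_\alpha$ and a continuous increasing sequence $\langle\delta_\eta:\eta<\kappa\rangle$, depending on $\alpha$, with $\delta_0=0$. Given $f_\alpha\restriction\delta_\eta$, consider the sequences obtained from it by overwriting an initial segment with some $s_\xi$, where $\xi\le\eta$ and $s_\xi$ has length at most $\delta_\eta$. There are fewer than $\kappa$ of them. Choose $\delta_{\eta+1}\in E_{h_\alpha}$ above $\delta_\eta$ and above all their indices in the list. On $[\delta_\eta,\delta_{\eta+1})$, let $f_\alpha$ be $0$ if $\eta$ is even and $1$ if $\eta$ is odd.

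Let $Q_\alpha\subset O$ be the set of binary functions which agree with $f_\alpha$ on a final segment of $\kappa$. Then $|Q_\alpha|=\kappa$. By construction, for each $g\in Q_\alpha$ and all large $\eta$,

$$g\restriction\delta_{\eta+1}=u_{\xi,i}\restriction\delta_{\eta+1}\quad\text{for some }\xi<\delta_{\eta+1}\text{ and }i\in\{0,1\}\tag{4}$$

Put $F=\bigcup_{\alpha<\lambda}Q_\alpha$.

Step 2: $d(F)=\lambda$.

Since $|F|\le\lambda<|O|$, it suffices to exclude $|F|<\lambda$. In that case, by regularity, some $g$ would belong to $Q_\alpha$ for $\lambda$ many $\alpha$. Let $W$ be the set of $\delta$ such that $g$ is constant on some nonempty interval $[\gamma,\delta)$ with value different from $g(\delta)$. For each of those $\alpha$, the set $W$ agrees on a final segment with $\{\delta_{\eta+1}:\eta<\kappa\}\subset E_{h_\alpha}$. So $W$ is unbounded, and by (3), $W\setminus E$ is bounded for every club $E$. This is false when $E$ is the club of limit points of $W$.

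Step 3: $|F\triangle\Phi F|<\lambda$, where $\Phi=\Phi_{\mathcal A}$ and $\mathcal A$ is efficient.

Say that $\delta$ *seals* $f$ if the first $\delta$ points visited by $\mathcal A$ on $f$ are exactly the ordinals below $\delta$. Since $\mathcal A(f)_x$ is a permutation of $\kappa$, the ordinals sealing $f$ form a club. Suppose $\delta$ seals $v$, and either

$$f\restriction\delta=v\restriction\delta\qquad\text{or}\qquad(\Phi f)\restriction\delta=(\Phi v)\restriction\delta$$

In both cases, induction shows that the runs on $f$ and $v$ coincide for $\delta$ steps, so $\delta$ seals $f$.

Let $E$ be the set of $\delta$ which seal both $u_{\xi,i}$ and $\Phi^{-1}u_{\xi,i}$ for all $\xi<\delta$ and $i\in\{0,1\}$. It is a diagonal intersection of clubs, and so is a club. Consider any $\alpha$ for which $E_{h_\alpha}\setminus E$ is bounded, and suppose that $f$ or $\Phi f$ belongs to $Q_\alpha$. By (4) and the preceding paragraph, $\delta_{\eta+1}$ seals $f$ for all large $\eta$. By continuity, so does $\delta_\eta$ for all large $\eta$.

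Therefore $\mathcal A(f)_x$ permutes each sufficiently late interval $[\delta_\eta,\delta_{\eta+1})$. One of $f$ and $\Phi f$ is constant on such an interval, so they agree there. Hence both belong to $Q_\alpha$, which shows $\Phi Q_\alpha=Q_\alpha$.

By (3), the union $U$ of the remaining sets $Q_\alpha$ has size less than $\lambda$. Since $F\triangle\Phi F\subset U\cup\Phi U$, condition (2) holds. □

**Theorem** (Threshold NFL)**.** *Let $\kappa=|\mathcal X|$ be infinite and $|\mathcal Y|\ge2$. Then $\mathrm{NFL}_\lambda$ holds whenever $1\le\lambda\le\kappa$ or $\operatorname{cf}\lambda>2^\kappa$. Moreover, for regular $\lambda$:*

1. *If $\kappa=\aleph_0$, then $\mathrm{NFL}_\lambda$ fails if and only if $\lambda=2^{\aleph_0}$.*
2. *If $\kappa=\mu^+=2^\mu$, then $\mathrm{NFL}_\lambda$ fails if and only if $\lambda=2^\kappa$ or $\lambda=\mathfrak b(\kappa)=\mathfrak d(\kappa)$.*
3. *If the generalized continuum hypothesis holds, then $\mathrm{NFL}_\lambda$ fails if and only if $\lambda=\kappa^+$.*

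Proof: By Lemma 1, $d(F)<\lambda$ always implies that all gaps between efficient algorithms are below $\lambda$. For the converse it suffices to consider one efficient algorithm and its permutations. For infinite $\lambda$, each positive assertion then follows from Lemma 1 and the Stability Theorem, using in assertion 2 the characterization of scales in Section 2. If $\lambda$ is finite and all gaps are below $\lambda$, then $F$ is $\aleph_0$-stable. So $d(F)$ is finite, and by the Exact NFL Theorem it equals one of the gaps.

Each of the three hypotheses implies $2^{<\kappa}=\kappa$, so Lemma 3 gives failure at $2^\kappa$. The only remaining case is $\lambda=\mathfrak b(\kappa)=\mathfrak d(\kappa)<2^\kappa$ in assertion 2, which is Lemma 4. □

## 5 Discussion

The results can be read in terms of performance measures. Fix a set $S$ of desirable value sequences, and score an algorithm by the number of functions in $F$ on which it produces a member of $S$. No algorithm's score exceeds that of a compatible algorithm plus $d(F)$. In the three cases of the Exact NFL Theorem, there are $S$ and $\sigma$ for which one of $\mathcal A$ and $\sigma\mathcal A$ scores $d(F)$ while the other scores zero. Since $d(F)\le|F|$, the first case includes every set of Borel functions from $\mathbb R^n$ to $\mathbb R$.

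Some natural variants of NFL are undecidable. For countably infinite $\mathcal X$ and $|\mathcal Y|\ge2$, the statement $\mathrm{NFL}_{\aleph_1}$ reads: all efficient algorithms perform equally well on $F$ up to countably many runs if and only if $F$ is closed up to countably many functions. By the Threshold NFL Theorem, this is equivalent to $2^{\aleph_0}>\aleph_1$. When $\mathcal Y$ is Polish, no counterexample is Borel.

On $\mathcal X=\mathbb R$, the values of $\kappa$ and $2^\kappa$ do not settle the matter. Theorems 1 and 2 of Cummings and Shelah (1995), applied over a model of the generalized continuum hypothesis, give models of

$$2^{\aleph_0}=\aleph_1,\qquad 2^{\aleph_1}=\aleph_3,\qquad\mathfrak b(\aleph_1)=\aleph_2$$

in which $\mathfrak d(\aleph_1)$ is either $\aleph_2$ or $\aleph_3$, as desired. For real functions of a real variable, $\mathrm{NFL}_{\aleph_2}$ fails in the first model and holds in the second.

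The Exact NFL Theorem needs an infinite domain. On four points, let $F$ consist of the indicator functions of the three pairs containing a given point. Then $d(F)=3$, but $F$ meets each $\sigma F$, so no algorithm has a gap above $2$ with a permutation of itself.

Two questions remain. We have not classified the thresholds $\kappa<\lambda\le2^\kappa$ for every uncountable $\kappa$ without assumptions on cardinal arithmetic. For those below $2^\kappa$, the Majority Theorem still applies, so a stronger Coding Theorem would dispose of the broad functions. We have also considered only deterministic algorithms, and do not know what should replace the count of unmatched runs for stochastic ones.

## References

Alabert, A., Berti, A., Caballero, R., and Ferrante, M. (2015). No-free-lunch theorems in the continuum. *Theoretical Computer Science*, 600:98–106.

Auger, A. and Teytaud, O. (2010). Continuous lunches are free plus the design of optimal optimization algorithms. *Algorithmica*, 57(1):121–146.

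Bergman, G. M. (2006). Generating infinite symmetric groups. *Bulletin of the London Mathematical Society*, 38:429–440.

Brailovsky, L., Pasechnik, D. V., and Praeger, C. E. (1995). Subsets close to invariant subsets for group actions. *Proceedings of the American Mathematical Society*, 123:2283–2295.

Cichoń, J., Jasiński, A., Kamburelis, A., and Szczepaniak, P. (2002). On translations of subsets of the real line. *Proceedings of the American Mathematical Society*, 130:1833–1842.

Cornulier, Y. (2013). Group actions with commensurated subsets, wallings and cubings. arXiv:1302.5982.

Cummings, J. and Shelah, S. (1995). Cardinal invariants above the continuum. *Annals of Pure and Applied Logic*, 75:251–268.

Igel, C. and Toussaint, M. (2004). A no-free-lunch theorem for non-uniform distributions of target functions. *Journal of Mathematical Modelling and Algorithms*, 3(4):313–322.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

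Laczkovich, M. (1999). Two constructions of Sierpiński and some cardinal invariants of ideals. *Real Analysis Exchange*, 24(2):663–676.

Lockett, A. J. and Miikkulainen, R. (2017). A probabilistic reformulation of no free lunch: Continuous lunches are not free. *Evolutionary Computation*, 25(3):503–528.

Macpherson, H. D. and Neumann, P. M. (1990). Subgroups of infinite symmetric groups. *Journal of the London Mathematical Society (2)*, 42:64–84.

Neumann, P. M. (1976). The structure of finitary permutation groups. *Archiv der Mathematik*, 27:3–17.

Radcliffe, N. and Surry, P. (1995). Fundamental limitations on search algorithms: Evolutionary computing in perspective. In *Computer Science Today*, pages 275–291. Springer.

Rowe, J. E., Vose, M. D., and Wright, A. H. (2009). Reinterpreting no free lunch. *Evolutionary Computation*, 17(1):117–129.

Schumacher, C., Vose, M. D., and Whitley, L. D. (2001). The no free lunch and problem description length. In *Proceedings of GECCO-2001*, pages 565–570.

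Sierpiński, W. (1932). Sur les translations des ensembles linéaires. *Fundamenta Mathematicae*, 19:22–28.

Trzeciakiewicz, L. (1932). Remarque sur les translations des ensembles linéaires. *Comptes Rendus de la Société des Sciences et des Lettres de Varsovie, Classe III*, 25:63–65.

Vose, M. D. (2015). Continuous lunches are not free. arXiv:1507.00581.

Whitley, D. and Rowe, J. (2008). Focused no free lunch theorems. In *Proceedings of GECCO-2008*, pages 811–818.

Wolpert, D. H. and Macready, W. G. (1997). No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82.
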